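# How Sparse Can a Preconditioner for the Interval Gauss-Seidel Method Be?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The interval Gauss-Seidel method is usually preconditioned on the left by a dense matrix, even when the Jacobian matrix is sparse. Kearfott's linear programs for preconditioner rows can be restricted to any prescribed sparsity pattern. We ask how many entries the pattern must have before the method can converge at all.

For every nonsingular linear system of order $n$, $n(n+1)/2$ entries suffice. We show that sparsity, positive definiteness, and good conditioning together do not improve the constant $1/2$. For each $\varepsilon\in(0,1/2]$ there is a $d$ such that, for all large $n$, some symmetric matrix $A$ with $d+1$ nonzeros per row and $\|A-I\|_2\le\varepsilon$ requires $(1/2-\varepsilon)n^2$ entries. The bound allows the rows to be chosen afresh at every step. It also holds for nonlinear systems which have the sparsity of $A$ and have Jacobian matrix $A$ at the root.

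On linear systems with the same matrices, generalized bisection needs exponentially many boxes if each preconditioner row has at most $(1-\varepsilon)n$ nonzeros, although one sweep with unrestricted rows solves the system. Finally, for general nonsingular linear systems on square and cubic meshes, with a sufficiently large fixed number of unknowns per node, the worst-case number of entries has order $n^{3/2}$ and $n^{5/3}$, respectively.

AMS Subject Classification: Primary: 65G40; Secondary: 65F08, 65F50, 65H10

Key Words: interval arithmetic, Gauss-Seidel method, sparse preconditioners, H-matrices, generalized bisection, expander graphs

## 1. *Introduction and Motivation.*

We are concerned with the following task:

Enclose the roots, within a given box $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_n)$, of a system

$$F(X)=(f_1(X),\dots,f_n(X))^T=0 \tag{1.1}$$

in which each $f_k$ depends on only a few of the variables.

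A standard tool is the interval Gauss-Seidel method ([7], [15]). Let $M\in\boldsymbol X$, and let $\boldsymbol A$ be an interval extension of the Jacobian matrix over $\boldsymbol X$. One step selects a coordinate $i$ and a real *preconditioner row* $y$, forms $\boldsymbol G=y\boldsymbol A$, and computes

$$\overline{\boldsymbol x}_i=m_i-\Big[\,yF(M)+\sum_{j\ne i}\boldsymbol G_j(\boldsymbol x_j-m_j)\Big]\Big/\boldsymbol G_i,\qquad \boldsymbol x_i\leftarrow\boldsymbol x_i\cap\overline{\boldsymbol x}_i. \tag{1.2}$$

When such steps make too little progress, the box is bisected.

The customary $y$ is a row of the inverse of the midpoint of $\boldsymbol A$, and is generally dense. Kearfott [10] showed how to obtain $y$ from a linear program instead; see [11] and [8] for later developments. Large sparse systems were one of his motivations, and he closed by proposing to obtain sparse rows from linear programs restricted to low-dimensional subspaces.

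Such a program finds the best row with a given support. This leaves open whether any small supports are good enough. They are for diagonally dominant systems, which need no preconditioner. They are also for well-conditioned systems on meshes (Section 6). One might therefore expect a well-conditioned sparse matrix always to have a sparse preconditioner.

We prove that this fails by the largest possible margin, to leading order. For fixed $\varepsilon\in(0,1/2]$ and large $n$, we obtain by a probabilistic argument a symmetric matrix $A$ whose eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$ and whose number of nonzeros per row depends only on $\varepsilon$. It has the following properties.

(1) If the steps (1.2), without bisection, shrink a neighborhood of the root to a point, then the rows used contain at least $(1/2-\varepsilon)n^2$ nonzeros. Gaussian elimination achieves $n(n+1)/2$ for every nonsingular matrix.

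(2) If each row has at most $(1-\varepsilon)n$ nonzeros, then generalized bisection for $AX=0$ on $[-1,1]^n$ needs exponentially many boxes, wherever the boxes are cut.

By embedding these matrices in meshes, we also find the worst-case order for general mesh systems with a large fixed number of unknowns per node.

Verification for general sparse systems is one of Neumaier's challenges [16], and the density of approximate inverses is a recognized obstacle ([18], [19]). However, convergence does not require an approximate inverse, and we know of no earlier superlinear lower bound valid for all preconditioners. The closest results we know come from other areas. Tessera [20] exhibited an infinite matrix with bounded absolute row and column sums which is invertible on $\ell^2$ but whose inverse is unbounded on $\ell^\infty$. The same discrepancy between norms underlies our examples. A large inverse does not by itself force a dense preconditioner, though, as triangular matrices show. Kelner, Koehler, Meka, and Rohatgi [12] proved density bounds for a different kind of preconditioner, used in sparse regression, by means of nearly singular matrices.

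Our proofs borrow the $\ell^1$ estimate for expander graphs of Berinde, Gilbert, Indyk, Karloff, and Strauss [2], the net method for rectangular random matrices [14], and the closure technique of proof complexity [1]. For graphs of degree $d$, the estimate of [2] reaches supports of size of order $n/d$. The main work here is to reach supports almost as large as the number of columns, simultaneously for all sets of columns, in a symmetric matrix close to $I$.

Section 2 contains definitions and the results we quote. We construct the matrices in Section 3, prove (1) in Section 4, and prove (2) in Section 5. Section 6 treats meshes, and Section 7 discusses the scope of the results.

## 2. *Notation and Underlying Results.*

Boxes and other interval quantities are in boldface. Points are denoted by upper-case letters and their components by lower-case letters. For a vector $v$ and an index set $U$, $v_U$ is the restriction of $v$ to $U$, and $\operatorname{supp}v$ is the set of indices of its nonzero entries.

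Of $\boldsymbol A$ we assume only that, for each $Z\in\boldsymbol X$, there is an $A'\in\boldsymbol A$ with $F(Z)-F(M)=A'(Z-M)$. The quotient in (1.2) is taken in extended interval arithmetic, so a step may split $\boldsymbol x_i$ into two pieces. Our lower bounds use just one property of (1.2), which is contained in the proof of Theorem 2.4 of [10].

**Lemma 2.1.** *If $Z\in\boldsymbol X$ and $yF(Z)=0$, then $z_i\in\overline{\boldsymbol x}_i$.*

*Proof of Lemma 2.1.* With $g=yA'$ we have $g_j\in\boldsymbol G_j$ and $0=yF(M)+\sum_jg_j(z_j-m_j)$. If $g_i\ne0$, solve for $z_i$. If $g_i=0$, then the numerator and the denominator in (1.2) both contain zero, and $\overline{\boldsymbol x}_i=\mathbb R$. ∎

Let $X^*$ be a root. A *run* is a sequence of steps (1.2), starting from a box with $X^*$ in its interior. The choices of $i$, $M$, $\boldsymbol A$, and $y$ are arbitrary at each step, and after a split we follow the piece containing $X^*$. The run *converges* if all widths tend to zero.

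Let $s_i$ be the largest number of nonzeros in a row used for coordinate $i$. The *size* of the run is $\sum_is_i$. If the rows come from a fixed matrix $Y$, or conform to a fixed pattern, then the size is at most the number of nonzeros of $Y$, or of entries in the pattern.

A real matrix $G$ is an *H-matrix* if there are $r_j>0$ with $|g_{ii}|r_i>\sum_{j\ne i}|g_{ij}|r_j$ for all $i$. Nonsingular triangular matrices are H-matrices. So are matrices for which $|I-G|$ has spectral radius less than 1 (see [15]).

Suppose $F(X)=A(X-X^*)$, $\boldsymbol A=A$, and $YA$ is an H-matrix. Then each sweep with the rows of $Y$ reduces $\max_{Z\in\boldsymbol X}\max_j|z_j-x_j^*|/r_j$ by at least a fixed factor, so the run converges. Lower bounds on the size of convergent runs therefore apply to every such $Y$.

**Lemma 2.2.** *Let $A$ be nonsingular, let $C$ be a set of columns, and let $i\in C$. There is a row $y$ with at most $|C|$ nonzeros such that $(yA)_i=1$ and $(yA)_j=0$ for the other $j\in C$. It uses only rows of $A$ which have a nonzero in $C$. In particular, some $Y$ with at most $n(n+1)/2$ nonzeros makes $YA$ unit lower triangular.*

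*Proof of Lemma 2.2.* The columns in $C$ contain a nonsingular $|C|$ by $|C|$ submatrix. Take the appropriate row of its inverse. For the last assertion, use $C=\{i,\dots,n\}$ for row $i$. ∎

With this $Y$, one sweep solves a linear system exactly.

We will use three published results.

**(F1)** (Friedman [5].) Fix an even $d\ge4$. With probability tending to 1 as $n\to\infty$, all adjacency eigenvalues but the largest of a uniformly random simple $d$-regular graph on $n$ vertices have modulus at most $3\sqrt d$.

**(F2)** (Bilu and Linial [3, Lemma 3.3].) Let $B$ be symmetric, with zero diagonal and absolute row sums at most $\Delta$, and let $0<\alpha\le\Delta$. If $|1_P^TB1_Q|\le\alpha\sqrt{|P||Q|}$ for all disjoint sets $P$ and $Q$, then $\|B\|_2=O(\alpha(\log(\Delta/\alpha)+1))$.

**(F3)** (Rogozin and Ball; see [17].) If independent random variables $b_k$ have densities bounded by $\beta$, and $a\ne0$, then $\sum_ka_kb_k$ has density bounded by $\sqrt2\,\beta/\|a\|_2$.

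## 3. *The Matrices.*

Fix $\varepsilon\in(0,1/2]$. Throughout, $d$ is an even integer which is sufficiently large in terms of $\varepsilon$, and $n$ is sufficiently large in terms of $d$ and $\varepsilon$. Constants in $O(\cdot)$ depend only on $\varepsilon$ in Sections 3 to 5. Set

$$\gamma=\frac{\varepsilon^2}{150},\qquad \nu=\frac{\varepsilon}{100},\qquad \mu=d^{1/2+\nu},\qquad K=d^{3\nu},\qquad \ell(t)=\sqrt d+\frac{50d^2t}{n}.$$

In a graph, $N(T)$ is the set of vertices with a neighbor in $T$, and $N[T]=T\cup N(T)$. We begin with a standard property of random graphs (cf. [9]), which we prove in order to have the dependence on $d$.

**Lemma 3.1.** *There is a simple $d$-regular graph on $\{1,\dots,n\}$, with adjacency matrix $\Gamma$, such that*

$$\|\Gamma u\|_2\le3\sqrt d\,\|u\|_2\quad\text{whenever }\textstyle\sum_ku_k=0, \tag{3.1}$$

$$|N(T)\setminus T|\ge\big(d-\ell(|T|)\big)|T|\quad\text{for every }T. \tag{3.2}$$

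*Proof of Lemma 3.1.* Give each vertex $d$ half-edges and pair the half-edges at random. The resulting graph is simple with probability bounded away from zero as $n\to\infty$, and is uniform given that it is simple. By (F1), it suffices to show that (3.2) holds with probability tending to 1.

Fix $T$ with $|T|=t\le n/(50d)$; for larger sets (3.2) is vacuous. Reveal the partners of the unpaired half-edges of $T$ one at a time. Call a step bad if the partner belongs to $T$ or to a vertex reached earlier. There are at most $dt$ steps, and each is bad with conditional probability at most $d(d+1)t/(dn-2dt)\le2dt/n$.

A bad step uses at most two half-edges of $T$, so failure of (3.2) requires more than $\ell(t)t/2$ bad steps. By the Chernoff bound, this has probability at most $x^{\ell(t)t/2}$, where

$$x=\frac{4ed^2t}{n\,\ell(t)}\le\min\Big\{\frac14,\frac{11d^2t}{n}\Big\}.$$

There are at most $(en/t)^t\le(30d^2/x)^t$ sets of size $t$. Hence some set of size $t$ fails with probability at most $(30d^2x^{\sqrt d/2-1})^t\le x^t$. The sum over $t\ge1$ tends to zero by dominated convergence. ∎

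Fix this graph, and put $e(P,Q)=1_P^T\Gamma1_Q$. From (3.1) we have the usual mixing inequality

$$\big|\,e(P,Q)-d|P||Q|/n\,\big|\le3\sqrt{d|P||Q|}. \tag{3.3}$$

Give the edges independent weights, uniformly distributed on $[-2,-1]\cup[1,2]$. Let $B$ be the symmetric matrix of weights, with zeros elsewhere, and set

$$A=I+B/\mu,\qquad \tilde A=\mu A=\mu I+B. \tag{3.4}$$

**Lemma 3.2.** *With probability tending to 1, $\|B\|_2=O(\sqrt d\,\log^{3/2}d)$, and hence $\|A-I\|_2\le\varepsilon$.*

*Proof of Lemma 3.2.* We verify the hypothesis of (F2) with $\Delta=2d$ and $\alpha=8\sqrt{d\log d}$. Let $P$ and $Q$ be disjoint, with $|P|\le|Q|=t$. If $t\le n/\sqrt d$, then (3.3) gives $|1_P^TB1_Q|\le2e(P,Q)\le8\sqrt{d|P|t}$.

If $t>n/\sqrt d$, there are at most $(en/t)^{2t}\le(e^2d)^t$ such pairs. For each, $1_P^TB1_Q$ is a sum of at most $d|P|$ independent centered variables in $[-2,2]$. By Hoeffding's inequality, its modulus exceeds $\alpha\sqrt{|P|t}$ with probability at most $2d^{-8t}$. Now sum over the pairs and over $t$. ∎

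Call a vertex *rich in $U$* if it has at least $\gamma d$ neighbors in $U$. Call a row $y$ *$U$-admissible* if every vertex in $\operatorname{supp}y$ is rich in $U$. The next lemma adapts the block argument of [2], and holds for every choice of the weights.

**Lemma 3.3.** *If $y$ is $U$-admissible, $1\le m\le n/2$ is an integer, and $|T|\le m$, then*

$$\gamma d\,\|y_T\|_1\le\|(yB)_U\|_1+9\ell(2m)\|y\|_1\le\|(y\tilde A)_U\|_1+\big(\mu+9\ell(2m)\big)\|y\|_1 .$$

*Proof of Lemma 3.3.* Only the first inequality needs proof. Write $\ell=\ell(2m)$. Number the vertices so that $|y_1|\ge|y_2|\ge\cdots$, and divide them into consecutive blocks $T_0,T_1,\dots$ of size $m$, the last possibly smaller. We may assume $T=T_0$.

An *arc* is an ordered pair $(k,j)$ of adjacent vertices. Call it *first* if $k$ is the lowest-numbered neighbor of $j$. Let $E$ be the sum of $|y_k|$ over the arcs $(k,j)$ which end in $N(T)$ and are not first.

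The sum of $|y_k|$ over the first arcs ending in $N(T)\cap U$ is at least $\gamma d\|y_T\|_1-E$. Each vertex of $N(T)\cap U$ receives exactly one first arc, and the weights have moduli in $[1,2]$. Therefore

$$\|(yB)_U\|_1\ge\gamma d\|y_T\|_1-3E .$$

For $t\le m$, the number of arcs which leave $\{1,\dots,t\}$ and are not first is $dt-|N(\{1,\dots,t\})|\le\ell t$. By summation by parts, the arcs leaving $T$ contribute at most $\ell\|y_T\|_1$ to $E$.

For $r\ge1$, let $a_r$ be the number of arcs from $T_r$ to $N(T)$. Then $|N(T\cup T_r)|\le d|T\cup T_r|-a_r$, so $a_r\le2\ell m$ by (3.2). Each of these arcs has $|y_k|\le\|y_{T_{r-1}}\|_1/m$. Summing over $r$ gives a contribution of at most $2\ell\|y\|_1$. Hence $E\le3\ell\|y\|_1$. ∎

We now come to the main estimate. Part (ii) says that an admissible combination of somewhat fewer than $|U|$ equations cannot come close to isolating one of the variables in $U$.

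**Theorem 3.4.** *With probability tending to 1, the following hold simultaneously for every set $U$ and every $U$-admissible $y$ with $|\operatorname{supp}y|\le|U|-\varepsilon n/2$.*

*(i) $\|(yA)_U\|_1\ge(K/\mu)\|y\|_1$.*

*(ii) If $|N[D]|\le n/d^2$ and each vertex in $\operatorname{supp}y$ has at most $\mu$ neighbors in $D$, then $\|(yA)_D\|_1\le\frac1{10}\|(yA)_U\|_1$. In particular, $\|yA\|_\infty\le\frac1{10}\|(yA)_U\|_1$.*

*Proof of Theorem 3.4.* By Lemma 3.2 we may assume $\|\tilde A\|_2\le2\mu$. Suppose (i) fails, and scale $y$ so that

$$\|y\|_1=n,\qquad\|(y\tilde A)_U\|_1<Kn .$$

Put $m=\lfloor\gamma n/(4000d)\rfloor$. Then $9\ell(2m)\le\gamma d/4$ and $K+\mu\le\gamma d/4$, so Lemma 3.3 gives

$$\|y_T\|_1\le n/2\quad\text{whenever }|T|\le m. \tag{3.5}$$

We will round the entries of $y$ toward zero to obtain $\hat y\in h\mathbb Z^n$, and find disjoint sets $W$ and $V$, with $V\subseteq U$, such that

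$$\sum_{k\in W\cap N(j)}\hat y_k^2\ge\sigma^2\quad\text{for all }j\in V. \tag{3.6}$$

The choice of $h$ and $\sigma$ depends on two cases.

*Case 1. At least $m$ entries of $y$ exceed $d^{3/4}$ in modulus.* Let $W$ index $m$ of them, and let $V=(U\cap N(W))\setminus W$. By admissibility, at most $(1-\gamma)dm$ vertices of $N(W)$ lie outside $U$. Thus (3.2) gives $|V|\ge(\gamma d-\ell(m))m\ge\gamma dm/2$. We obtain (3.6) with

$$h=1,\qquad\sigma=d^{3/4}/2,\qquad|V|\ge\gamma^2n/10^4. \tag{3.7a}$$

*Case 2. Fewer than $m$ entries exceed $d^{3/4}$ in modulus.* By (3.5), the other entries have $\ell^1$ norm at least $n/2$. Let $W$ index the $\lfloor\varepsilon n/8\rfloor$ largest of these in modulus, so that $\|y_W\|_1\ge\varepsilon n/18$. Take $h=d^{-1/2}$, and let $u_k=|\hat y_k|$ for $k\in W$ and $u_k=0$ otherwise.

The mean $\bar u$ of the entries of $u$ is at least $\varepsilon/20$, and $\|u\|_2^2\le d^{3/4}n$. By (3.1),

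$$\sum_j\big((\Gamma u)_j-d\bar u\big)^2\le9d^{7/4}n .$$

Hence $(\Gamma u)_j<\varepsilon d/40$ for at most $O(d^{-1/4}n)\le\varepsilon n/8$ vertices $j$. Obtain $V$ by removing these vertices and $W$ from $U$. The Cauchy-Schwarz inequality gives (3.6) with

$$h=d^{-1/2},\qquad\sigma=\varepsilon\sqrt d/40,\qquad|V|\ge|\operatorname{supp}\hat y|+\varepsilon n/4. \tag{3.7b}$$

In both cases $\|(y-\hat y)\tilde A\|_1\le\sqrt n\,\|\tilde A\|_2\|y-\hat y\|_2\le2\mu hn$, so

$$\|(\hat y\tilde A)_V\|_1\le Rn,\qquad\text{where }R=K+2\mu h. \tag{3.8}$$

Now consider all triples $(\hat y,W,V)$ with $\hat y\in h\mathbb Z^n$, $\|\hat y\|_1\le n$, and $W\cap V=\emptyset$ which satisfy (3.6) and either (3.7a) or (3.7b). This family does not depend on the weights. We show that, with probability tending to 1, no member satisfies (3.8).

Fix a triple, put $v=|V|$, and condition on the weights of all edges except those between $W$ and $V$. Since $W\cap V=\emptyset$, the entries $(\hat y\tilde A)_j$, $j\in V$, are then independent. By (F3) and (3.6), each has density at most $1/\sigma$. The $\ell^1$ ball of radius $Rn$ in $\mathbb R^v$ has volume $(2Rn)^v/v!\le e^n(2R)^v$. Thus (3.8) has probability at most $e^n(2R/\sigma)^v$.

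There are at most $3^n$ pairs $(W,V)$. The number of vectors $\hat y$ with $s$ nonzeros is at most

$$3^n\binom{\lfloor n/h\rfloor}{s}\le(3e)^nh^{-s}.$$

In (3.7a) we have $2R/\sigma=O(d^{\nu-1/4})$, so the total probability is at most

$$e^{O(n)}\,d^{-(1/4-\nu)\gamma^2n/10^4}.$$

In (3.7b) we have $2R/\sigma=O(d^{3\nu-1/2})$, $h^{-s}=d^{s/2}$, and $s+\varepsilon n/4\le v\le n$. The total probability is then at most

$$e^{O(n)}\,d^{\,3\nu n-\varepsilon n/8}.$$

The constants in $e^{O(n)}$ do not depend on $d$, and $3\nu<\varepsilon/8$. For large $d$, both bounds therefore tend to zero as $n\to\infty$. This proves (i).

For (ii), apply Lemma 3.3 with $T=N[D]$ and with $m=\lfloor n/d^2\rfloor$, for which $9\ell(2m)\le\mu$. Together with (i), it gives

$$\gamma d\,\|y_{N[D]}\|_1\le(1+2\mu/K)\|(y\tilde A)_U\|_1\le(3\mu/K)\|(y\tilde A)_U\|_1 .$$

For $k\in\operatorname{supp}y$, the sum $\sum_{j\in D}|\tilde a_{kj}|$ is at most $3\mu$, and it is zero unless $k\in N[D]$. Hence

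$$\|(y\tilde A)_D\|_1\le3\mu\|y_{N[D]}\|_1\le\frac{9\mu^2}{\gamma dK}\|(y\tilde A)_U\|_1=\frac{9}{\gamma d^{\nu}}\|(y\tilde A)_U\|_1 .$$

The last factor is at most $1/10$ for large $d$. The final assertion is the case $|D|=1$. ∎

From now on, we fix weights for which the conclusions of Lemma 3.2 and Theorem 3.4 hold. The matrix $A$ in (3.4) is then symmetric positive definite, has $d+1$ nonzeros in each row, and satisfies $\|A-I\|_2\le\varepsilon$.

## 4. *The Size of a Convergent Run.*

A few dense rows might determine some of the variables, after which sparse rows might suffice for the others. The following lemma, a closure argument in the manner of [1], lets us control this effect.

**Lemma 4.1.** *If $|U_0|\ge\varepsilon n$, then there is a $U\subseteq U_0$ with $|U|\ge|U_0|-\varepsilon n/2$ such that every vertex $k$ either is rich in $U$ or has $N[k]\cap U=\emptyset$.*

*Proof of Lemma 4.1.* Start with $U=U_0$. While some $k$ satisfies neither alternative, delete $N[k]$ from $U$ and record $k$ in a set $J$. Each deletion removes at least one and at most $\gamma d+1\le2\gamma d$ elements, and no vertex is recorded twice.

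Suppose the number of elements removed exceeds $\varepsilon n/2$, and consider the first time this happens. At that time $|U|\ge\varepsilon n/4$ and $e(J,U)=0$. By (3.3), $|J||U|\le9n^2/d$, so $|J|\le36n/(\varepsilon d)$. The number removed is therefore at most $72\gamma n/\varepsilon<\varepsilon n/2$, a contradiction. ∎

**Theorem 4.2.** *Let $A$ be the matrix of Section 3. Let $F$ be continuous, and differentiable at a root $X^*$ with $F'(X^*)=A$. Suppose each $f_k$ depends only on those $x_j$ for which $a_{kj}\ne0$. Then, in every convergent run and for every $t$, the $t$-th smallest of $s_1,\dots,s_n$ is at least $t-\varepsilon n$. In particular, the run has size at least $(1/2-\varepsilon)n^2$.*

*Proof of Theorem 4.2.* Suppose there is a set $U_0$ of $t$ coordinates with $s_i<t-\varepsilon n$. Then $t>\varepsilon n$, and Lemma 4.1 gives a nonempty $U\subseteq U_0$ with $s_i\le|U|-\varepsilon n/2$ for all $i\in U$.

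Choose $\rho>0$ so small that the cube $\|Z-X^*\|_\infty\le\rho$ lies in the initial box, and so that on this cube

$$\|F(Z)-A(Z-X^*)\|_\infty\le\rho K/(2\mu).$$

Let $\boldsymbol\Phi$ consist of the points of the cube with $z_j=x_j^*$ for all $j\notin U$. We show by induction that every box of the run contains $\boldsymbol\Phi$, which contradicts convergence.

A step in a coordinate $i\notin U$ retains $x_i^*$, by Lemma 2.1, and so retains $\boldsymbol\Phi$.

Consider a step in a coordinate $i\in U$, with row $y$. If $N[k]\cap U=\emptyset$, then $f_k$ vanishes on $\boldsymbol\Phi$. Replace $y_k$ by zero for all such $k$, and call the result $y'$. Then $y'$ is $U$-admissible, and $y'F=yF$ on $\boldsymbol\Phi$. Put $g=y'A$.

Given $\tau\in[-\rho,\rho]$, define $Z^\pm\in\boldsymbol\Phi$ by

$$z_i^\pm=x_i^*+\tau,\qquad z_j^\pm=x_j^*\pm\rho\operatorname{sign}g_j\quad(j\in U,\ j\ne i).$$

Both parts of Theorem 3.4 apply to $y'$, and give

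$$\pm\,y'F(Z^\pm)\ \ge\ \rho\big(\|g_U\|_1-2|g_i|\big)-\frac{\rho K}{2\mu}\|y'\|_1\ \ge\ \Big(\frac8{10}-\frac12\Big)\rho\,\|g_U\|_1\ \ge\ 0 .$$

Thus $yF$ vanishes somewhere on the segment from $Z^-$ to $Z^+$. By Lemma 2.1, $x_i^*+\tau\in\overline{\boldsymbol x}_i$. The whole interval $[x_i^*-\rho,x_i^*+\rho]$ is therefore retained. If there is a split, this interval lies in the piece containing $x_i^*$. This completes the induction.

Finally, $\sum_{t=1}^n(t-\varepsilon n)\ge(1/2-\varepsilon)n^2$. ∎

**Corollary 4.3.** *For the matrix $A$ of Section 3, every $Y$ for which $YA$ is an H-matrix has at least $(1/2-\varepsilon)n^2$ nonzeros. This applies in particular if $\|I-YA\|_\infty<1$ or $\|I-YA\|_1<1$.*

*Remark 1:* In Lemma 2.2, the $t$-th sparsest row has at most $t$ nonzeros. Theorem 4.2 thus matches Gaussian elimination row by row, to within $\varepsilon n$.

*Remark 2:* The degree must grow as $A$ approaches $I$. If $A-I$ has at most $d$ nonzeros per row and $\|A-I\|_2<d^{-1/2}$, then $\|I-A\|_\infty<1$ and no preconditioner is needed.

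## 5. *The Cost of Generalized Bisection.*

We now ask whether bisection can compensate for a limit on the density of the rows. An *$s$-sparse search* is a finite rooted tree of boxes, with root $[-1,1]^n$, in which each inner node $\boldsymbol X$ is of one of two kinds.

*Contraction.* There is a set $S$ of at most $s$ equations, and there is one child. The child is a possibly empty sub-box of $\boldsymbol X$ which contains every $Z\in\boldsymbol X$ with $f_k(Z)=0$ for all $k\in S$.

*Cut.* There are two children, obtained by cutting one coordinate interval of $\boldsymbol X$ at any of its points.

Each leaf must be empty or have all its widths less than 2. Any useful stopping tolerance implies this.

By Lemma 2.1, a step (1.2) whose row has at most $s$ nonzeros is a contraction. If the step splits the box, it is a cut in the gap followed by two contractions. The model therefore includes both the C- and the S-preconditioners of [10]. It even allows the exact hull of the solutions in $\boldsymbol X$ of any $s$ equations to be computed at each node.

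**Lemma 5.1.** *Let $A$ be the matrix of Section 3, and let $F(X)=A(X-X^*)$ with $\|X^*\|_1\le2$. Let $U$ and $D$ be disjoint, with $|N[D]|\le n/d^2$. Let $|S|\le|U|-\varepsilon n/2$, and suppose each $k\in S$ is rich in $U$ and has at most $\mu$ neighbors in $D$. Then, for all $\xi\in[-1,1]^D$, $i\in U$, and $\tau=\pm1$, there is a $Z\in[-1,1]^n$, zero outside $U\cup D$, with*

$$Z_D=\xi,\qquad z_i=\tau,\qquad f_k(Z)=0\ \text{ for }k\in S .$$

*Proof of Lemma 5.1.* The points satisfying all the conditions but the last form a box. If the lemma fails, the image of this box under $(f_k)_{k\in S}$ is a compact convex set which omits the origin. Some $y$ supported in $S$ then has $yF>0$ throughout the box.

Put $g=yA$, and take $z_j=-\operatorname{sign}g_j$ for $j\in U\setminus\{i\}$. By Theorem 3.4(ii),

$$yF(Z)\le-\|g_U\|_1+2|g_i|+\|g_D\|_1+2\|g\|_\infty\le-\tfrac12\|g_U\|_1\le0,$$

a contradiction. ∎

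**Theorem 5.2.** *Let $A$ be the matrix of Section 3, and let $F(X)=A(X-X^*)$ with $\|X^*\|_1\le2$. If $s\le(1-\varepsilon)n$, then every $s$-sparse search has at least $2^\Lambda$ leaves, where $\Lambda=\lfloor n/(d+2)^4\rfloor$.*

*Proof of Theorem 5.2.* We follow faces of the cube down the tree, adapting the strategy used for Boolean formulas in [1].

A *state* consists of a set $Q$ of coordinates, a set $J$ of equations, and a vector $\xi\in[-1,1]^D$, where $D=Q\cup N[J]$. Its *slice* is $\boldsymbol\Phi=\{Z\in[-1,1]^n:Z_D=\xi\}$. We require that

(a) $|J|\le|Q|\le\Lambda$ and $|D|\le|Q|+(d+1-\mu)|J|$;

(b) each $k\notin J$ has at most $\mu$ neighbors in $D$; and

(c) $f_k$ vanishes on $\boldsymbol\Phi$ for each $k\in J$.

By (a), $|N[D]|\le(d+2)^2\Lambda\le n/d^2$. The complement $U$ of $D$ therefore has at least $(1-\varepsilon/2)n$ elements. By (b), every $k\notin J$ is rich in $U$. Applying Lemma 5.1 to $S\setminus J$, and using (c), we obtain:

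(5.1) If $|S|\le(1-\varepsilon)n$, $i\notin D$, and $\tau=\pm1$, then some $Z\in\boldsymbol\Phi$ has $z_i=\tau$ and $f_k(Z)=0$ for all $k\in S$.

We claim that, if the box at a node contains the slice of a state, then the subtree at that node has at least $2^{\Lambda-|Q|}$ leaves. The theorem is the case of the root, with $Q=J=\emptyset$. We use induction from the leaves upward. The claim is trivial if $|Q|=\Lambda$, so let $|Q|<\Lambda$. The node is not a leaf, since $\boldsymbol\Phi$ has a coordinate of width 2.

At a contraction, the child contains all the points provided by (5.1). Since the child is a box, it contains $\boldsymbol\Phi$. At a cut in a coordinate belonging to $D$, one of the children contains $\boldsymbol\Phi$. In both cases the claim follows by induction.

Consider a cut in a coordinate $i\notin D$. One child contains the points of $\boldsymbol\Phi$ with $z_i=-1$, and the other contains those with $z_i=1$. Add $i$ to $Q$. Then, while some $k\notin J$ has more than $\mu$ neighbors in $D=Q\cup N[J]$, add $k$ to $J$.

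Each addition to $J$ enlarges $D$ by at most $d+1-\mu$ elements, so the bound on $|D|$ in (a) persists. If $|J|$ reached $|Q|+1$, then (3.2) would give $|D|\ge|N[J]|\ge(d+1-2\sqrt d)|J|$. This would imply $(\mu-2\sqrt d)|J|\le|Q|$, which is false. The process therefore ends with sets $Q'$, $J'$, and $D'$ satisfying (a) and (b).

Since $|J'|\le\Lambda\le(1-\varepsilon)n$, we may apply (5.1) to the old state with $S=J'$. For $\tau=\pm1$ this gives a point $Z^\tau$, and we set $\xi^\tau=Z^\tau_{D'}$. The equations in $J'$ involve only coordinates in $D'$, so (c) holds for both choices.

Each child thus contains the slice of a state with $|Q'|=|Q|+1$. By induction, each of the two subtrees has at least $2^{\Lambda-|Q|-1}$ leaves. ∎

*Remark:* For $X^*=(2,0,\dots,0)^T$ the cube contains no root, so the cost in Theorem 5.2 is not caused by boxes clustering around a solution. One sweep with the preconditioner of Lemma 2.2 discards the same cube.

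## 6. *Systems on Meshes.*

Let $p\in\{2,3\}$. A *mesh system* is a nonsingular linear system whose unknowns and equations are assigned to the nodes of $\{1,\dots,L\}^p$, with at most $c$ of each per node. An equation may involve only unknowns at its own node or at adjacent nodes.

If the condition number $\kappa$ is bounded, then $O(n)$ entries suffice, by the familiar polynomial approximation argument (cf. [4]). Indeed, scale the matrix $G$ of the system so that $\|G\|_2=1$, and take $Y=\sum_{t<k}(I-G^TG)^tG^T$. Then $I-YG=(I-G^TG)^k$ has $O(ck^p)$ nonzeros per row, as does $Y$, and its spectral norm is at most $(1-\kappa^{-2})^k$. Its maximum norm is thus less than 1 for some $k$ depending only on $c$ and $\kappa$.

Without a bound on $\kappa$, the answer is as follows.

**Theorem 6.1.** *Let $p\in\{2,3\}$.*

*(i) Every mesh system has a preconditioner with at most $4pc^2L^{2p-1}$ nonzeros for which the preconditioned matrix is unit triangular after a reordering of the unknowns.*

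*(ii) There is an absolute constant $c$ such that, for all large $L$, there is a mesh system with between $L^p$ and $cL^p$ unknowns for which every convergent run has size at least $(L-1)L^{2p-2}/16$.*

*Proof of Theorem 6.1.* For (i) we use nested dissection [6]. Given a rectangular block of nodes with sides at most $l$, remove the two middle layers in each direction, and list their unknowns first. Then treat recursively the at most $2^p$ remaining blocks, whose sides are at most $l/2$.

No equation involves unknowns from two of these smaller blocks. Hence an equation which involves an unknown of a block involves, apart from unknowns of that block, only unknowns listed earlier. For each of the at most $2pcl^{p-1}$ unknowns removed from a block, apply Lemma 2.2 with $C$ the set of all unknowns in that block, so that $|C|\le cl^p$. The preconditioned matrix is unit triangular in the order listed, and the number of nonzeros is at most

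$$\sum_{t\ge0}2^{pt}\cdot2pc^2(L/2^t)^{2p-1}\le4pc^2L^{2p-1}.$$

For (ii), let $A$ be the matrix of Section 3 with $\varepsilon=1/4$ and of order $q=L^{p-1}$. Place the unknowns of $AX=0$ on the bottom face of the mesh and its equations on the top face, one to a node. For each $a_{kj}\ne0$, join unknown $j$ to equation $k$ by a path, as follows.

If $p=2$, go up from $(j,1)$ to height $j$, across, and up to $(k,L)$.

If $p=3$, a path from $(a,b,1)$ to $(a',b',L)$ goes up to an assigned height, changes $a$ to $a'$, changes $b$ to $b'$, and goes up again. Each path shares its $b$ or its $a'$ with fewer than $2(d+1)L$ others. Color the paths greedily with $2(d+1)L$ colors so that any two which share $b$ or $a'$ differ, and assign $2(d+1)$ colors to each height.

In both cases, each node lies on at most $6(d+1)$ paths, and each path has at least $L-1$ edges.

At each node of a path after the first, introduce a new unknown and a *link equation* equating it to its predecessor. In equation $k$, replace each $x_j$ by the last unknown of the corresponding path. Eliminating the new unknowns recovers $AX=0$. We thus have a mesh system with root $0$, with $c=6d+7$, and with at least $L^p$ unknowns.

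Let *class $j$* consist of $x_j$ and all its copies. Call a row *short* if it has at most $(L-1)q/8$ nonzeros. It suffices to show that a run cannot converge if, for some set $U_0$ of at least $q/2$ classes, it uses only short rows for their unknowns.

Take $U\subseteq U_0$ from Lemma 4.1, so that $|U|\ge3q/8$. Let $\boldsymbol\Phi$ be the box in which the unknowns of the classes in $U$ range over $[-1,1]$ and all others are zero. Consider a step with a short row $y$, for an unknown $w$ in a class $i\in U$.

Let $S$ contain each $k$ such that some path to equation $k$ has all its link equations in $\operatorname{supp}y$. If $w$ is a copy, add to $S$ the equation at the end of its path. Then $|S|\le q/8+1\le|U|-q/8$. Apply Lemma 5.1, with $X^*=0$ and $D=\emptyset$, to the members of $S$ which are rich in $U$. The other members do not involve $U$. We obtain $Z\in[-1,1]^q$, zero outside $U$, with $z_i=1$ and $(AZ)_S=0$.

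Extend $Z$ to the copies as follows. On a path from $j$ to some $k\in S$, give every copy the value $z_j$. On a path from $j$ to some $k\notin S$, use $z_j$ until the first link equation outside $\operatorname{supp}y$, and zero afterward. The resulting point lies in $\boldsymbol\Phi$, has $w=1$, and satisfies every equation in $\operatorname{supp}y$.

Apply Lemma 2.1 to the multiples of this point. It shows that, if the current box contains $\rho\boldsymbol\Phi$, then so does the next. Steps for the other unknowns retain zero, and so also retain $\rho\boldsymbol\Phi$. Since the initial box contains $\rho\boldsymbol\Phi$ for some $\rho>0$, the run does not converge. ∎

The routing in (ii) is the usual row-and-column routing on meshes (cf. [13]). We do not claim that these mesh systems are symmetric or that they arise from a differential equation.

## 7. *Summary, Conclusions, and Future Work.*

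To leading order, sparse positive definite matrices with condition number near 1 can need preconditioners as large as those needed by arbitrary nonsingular matrices. For the same matrices, limiting every row to a fixed fraction of the equations turns a problem solved in one sweep into one requiring exponentially many boxes. A general guarantee for the sparse preconditioners proposed in [10] must therefore use further structure, such as diagonal dominance or the geometry of a mesh.

The bounds count the nonzeros of left preconditioner rows, expressed in terms of the original equations. They do not bound the storage of a preconditioner kept in factored form. Nor do they apply to changes of variables, or to verification through a bound on the smallest singular value, as in [18] and [19].

Our examples are not explicit, and the proof requires a very large $d$. It would be useful to have explicit examples of small degree, and to know whether the orders in Theorem 6.1 are attained by standard discretizations, such as those of the Helmholtz equation.
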